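\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf E}
\newcommand{\C}{\mathscr C}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\infc}{\square}

\begin{document}
\title[Proportional compensation in a hierarchy]{The price of anarchy of the proportional compensation scheme in a hierarchy of large teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A manager with a fixed budget buys output from workers through $d$ tiers of contracts. Everybody contracts only with direct subordinates, and the intermediaries maximize their own profits. We compare (i) the \emph{normative} (cooperative) output with the outputs under (ii) \emph{linear piece rates}, (iii) \emph{proportional} compensation and (iv) \emph{optimal contracts} with privately informed subordinates. For price-taking agents with arbitrary costs, the worst-case ratio in case (ii) is exactly the root $\rho_d>1$ of $\sum_{j\ge d}(\ln\rho)^j/j!=1$. The same number is the exact asymptotic price of anarchy of the finite game (iii), if play in a team depends only on the move of its manager and the largest members of the teams have negligible total capacity relative to the normative output. In case (iv), for nonatomic teams with finite capacities, the worst-case efficiency is exactly the probability that a Poisson variable with mean $(d!)^{1/d}$ is at least $d$. All three ratios are of order $d^{1/(2e)}e^{d/e}$. Thus the loss of about $31\%$, found by Rokhlin and Usov for one tier and power costs, is, as $d\to\infty$, the exact worst-case loss per tier over all costs, and optimal contracts do not reduce it.
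\end{abstract}

\maketitle

\section{Introduction} \label{sec:1}
Consider a manager who has a budget $M$ and wants the largest possible output, but cannot pay the producers directly. He pays the heads of divisions, they pay the heads of departments, and the money reaches the workers after $d$ steps. Each intermediary keeps what he does not pass down. If the whole budget went to cover production costs, the output would be at its \emph{normative} level $s^*$. We ask what part of $s^*$ is certain to survive, whatever the costs are.

For $d=1$, Rokhlin and Usov \cite{RokUso18} compared $s^*$ with the output $\hat s$ under \emph{linear piece rates} and with the equilibrium output $\overline s$ of the \emph{proportional} scheme, which divides the budget according to the shares in total output. For many producers with costs behaving like $cx^\alpha$ they proved that both $s^*/\hat s$ and $s^*/\overline s$ tend to $\alpha^{1/\alpha}\le e^{1/e}$. The loss is then at most $1-e^{-1/e}\approx31\%$.

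This bound depends on the form of the costs. In the budget-feasible procurement model of Singer \cite{Sin10}, with many small sellers having linear costs and bounded capacities, a single price can lose a factor $2$, and the best truthful mechanism loses a factor $e/(e-1)$: see Anari, Goel and Nikzad \cite{AnaGoeNik14}. Anagnostides et al.\ \cite{Ana26} recently obtained the tight factor $2$ for equilibria of a proportional rule in large markets with binary participation. All these results concern one tier.

The proportional scheme can be repeated at every tier. An intermediary announces a fund, his subordinates share it in proportion to their outputs, and with their total output he competes for the fund of his superior. The top manager needs no information. An intermediary needs no knowledge of individual costs in his team, only of the response of its total output to the fund.

The accumulation of losses along a chain is a classical subject. It appears as double marginalization in \cite{Spe50} and as the loss of control in \cite{Wil67}. The closest work is that of McAfee and McMillan \cite{McAMcM95}, where information rents cascade along a hierarchy and create diseconomies of scale. Under additional assumptions on monitoring and timing the cascade can be avoided \cite{MelMooRei95}; see \cite{Moo06} for a survey. Perakis and Roels \cite{PerRoe07} computed prices of anarchy for the profit of supply chains with price-only contracts, under shape restrictions on the demand distribution. For $d\ge2$ we know of no sharp bound that holds for all cost functions.

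Multiplication of the one-tier losses suggests the factors $2^d$ and $(e/(e-1))^d$. Both are exponentially too large, since the tiers cannot all be at their worst simultaneously. The correct constants are $\rho_d>1$ and $1/\gamma_d$, where
\begin{equation} \label{1.1}
 \sum_{j\ge d}\frac{(\ln\rho_d)^j}{j!}=1,\qquad
 \gamma_d=e^{-\tau_d}\sum_{j\ge d}\frac{\tau_d^j}{j!},\qquad \tau_d=(d!)^{1/d}.
\end{equation}
The values $\rho_1=2$ and $\gamma_1=1-1/e$ are the known ones. The idea of the proofs is that each tier differentiates the cost function with respect to the logarithm of output. This step is the familiar passage from marginal cost to marginal expenditure, or to virtual cost \cite{Mye81,BulRob89,McAMcM95}. Differentiation does not preserve inequalities, but its inverse does. Applying the inverse at each tier, we get a single inequality which survives heterogeneity, non-convexity and, up to small errors, strategic behaviour.

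In Section \ref{sec:2} we define the schemes. In Section \ref{sec:3} we show that $\rho_d$ is the exact worst-case ratio for piece rates with price-taking agents (Theorem \ref{th:1}). For the proportional scheme we give a sharp bound for finite teams with convex effective costs (Theorem \ref{th:2}), and the sharp asymptotic bound $\rho_d$ for large teams with finite capacities, arbitrary costs and mixed equilibria (Theorem \ref{th:3}). If the teams are nonatomic, capacities are finite and every manager designs optimal contracts for his direct subordinates, the worst-case efficiency is exactly $\gamma_d$ (Theorem \ref{th:4}). It is already guaranteed by the proportional scheme with random weights at the top. Both $\rho_d^{1/d}$ and $\gamma_d^{-1/d}$ tend to the constant $e^{1/e}$ of \cite{RokUso18}, and $\rho_d\gamma_d\to1.336\ldots$ (Theorem \ref{th:5}). Finally, the bound for piece rates holds in supply trees with arbitrary production functions having non-increasing returns to scale (Theorem \ref{th:6}).

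\section{Four compensation schemes} \label{sec:2}
A \emph{hierarchy} is a finite rooted tree. The root $o$ is the top manager, the leaves $i$ are the workers, and the other nodes are the intermediaries. A \emph{manager} is the root or an intermediary. The children of a manager $v$ form his \emph{team} $J(v)$, and his output is the sum of their outputs. The height $h(v)$ is the number of edges in a longest path from $v$ down to a leaf. The number of tiers is $d=h(o)\ge1$.

Worker $i$ has a Borel cost function $\varphi_i:\mathbb R_+\to[0,\infty]$ with $\varphi_i(0)=0$. We assume that his \emph{capacity} $a_i=\sup\{x:\varphi_i(x)<\infty\}$ is positive; it may be infinite. The capacity $a_v$ of a manager is the total capacity of the workers below him.

Let $\C$ be the class of convex, non-decreasing, left-continuous functions $G:\mathbb R_+\to[0,\infty]$ with $G(0)=0$. It is closed under suprema, so every $g\ge0$ has a greatest minorant in $\C$, denoted by $\conv g$. It is also closed under the infimal convolution
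$$ \Bigl(\infc_{c\in J}G_c\Bigr)(z)=\min\Bigl\{\sum_{c\in J}G_c(z_c):\sum_{c\in J}z_c=z,\ z_c\ge0\Bigr\}.$$
For $G\in\C$ we denote by $G'$ the left derivative, with $G'(0)=0$ and $G'=\infty$ where $G=\infty$. Then $G(y)=\int_0^yG'(z)\,dz$. Put
$$ DG(z)=zG'(z).$$
In each scheme below, a node $c\ne o$ will have an \emph{effective cost} $\Phi_c\in\C$. We always write
$$ \Phi_i=\conv\varphi_i\ \text{ for a worker},\qquad \Psi_v=\infc_{c\in J(v)}\Phi_c\ \text{ for a manager}.$$

(i) \emph{Normative compensation scheme}. The intermediaries earn nothing, and the workers are paid their costs. The output is
\begin{equation} \label{2.1}
 s^*=\max\Bigl\{\sum_i x_i:\sum_i\Phi_i(x_i)\le M,\ x\ge0\Bigr\},
\end{equation}
where $M>0$. Clearly $s^*>0$, and we assume that $s^*<\infty$. For convex costs this is the benchmark of \cite{RokUso18}. For other costs, using $\Phi_i$ instead of $\varphi_i$ can only raise the benchmark.

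(ii) \emph{Linear piece rates compensation scheme}. Here every node $c\neq o$ stands for a continuum of identical price-taking firms, among which the nodes below are divided evenly. Outputs and costs refer to the whole group. At the rate $p$ the group supplies a maximizer of $py-\Phi_c(y)$, and ties are resolved as its manager wishes. The team of $v$ therefore supplies a maximizer of $pz-\Psi_v(z)$. The lowest rate that brings the output $z$ is $\Psi_v'(z)$, and the bill is $D\Psi_v(z)$. The firms of one group may make different choices, so the cost of the group is convexified:
\begin{equation} \label{2.2}
 \Phi_v=\conv D\Psi_v\ \text{ for an intermediary},\qquad \hat s=\sup\{z:D\Psi_o(z)\le M\}.
\end{equation}
This is also the nonatomic form of the proportional scheme, since a negligible firm regards the ratio of the fund to the total output as a given rate.

(iii) \emph{Proportional compensation scheme}. Here every node is a single risk-neutral player. Each of his \emph{moves} has a cost and a possibly random output. A move of a worker is an output $x$ with $\varphi_i(x)<\infty$, and it costs $\varphi_i(x)$. Suppose that the moves of all members of $J(v)$ are defined. Given a fund $m\ge0$, the members choose their moves simultaneously, the outputs $Y_c$ are drawn independently, and $c$ gets
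\begin{equation} \label{2.3}
 m\,\frac{Y_c}{\sum_{c'\in J(v)}Y_{c'}}-(\text{cost of the move of }c),\qquad 0/0=0.
\end{equation}
For every $m\ge0$ (only for $m=M$, if $v=o$) fix a non-empty set $\mathscr E_v(m)$ of mixed Nash equilibria of this game. A move of $v$ is a fund $m$ together with an element of $\mathscr E_v(m)$, which he recommends to the team. It costs $m$, and its output is the resulting sum $\sum_cY_c$.

We call such a family of sets an \emph{equilibrium of the hierarchy}, and denote by $\overline s$ the expected output in any element of $\mathscr E_o(M)$. If the sets are singletons, this is backward induction in which the play of a team depends only on its fund. The effective cost $\Phi_c$ is the greatest function in $\C$ such that each move of $c$, with output $Y$, costs at least $\Phi_c(\E Y)$.

\begin{remark} \label{rem:1}
We do not claim that an equilibrium exists for all $\varphi_i$. It exists if each worker has finitely many feasible outputs. Indeed, let $\mathscr E_v(m)$ contain all equilibria, and identify a move with its cost and its output law. Assume inductively that these pairs form a closed set for each member of $J(v)$. For $m\le m_0$, moves that cost more than $m_0$ are strictly dominated. The other moves form compact sets, and the payoffs are jointly continuous in the moves and in $m$. A game with compact metric strategy sets and continuous payoffs has a mixed equilibrium \cite{Gli52}, and weak limits of equilibria are equilibria. Hence $\mathscr E_v(m)\ne\emptyset$, and the moves of $v$ again form a closed set.
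\end{remark}

(iv) \emph{Optimal contracts}. We return to the groups of (ii). Let the firms of group $c$ have total mass $n_c>0$, so that the cost of one firm is $x\mapsto\Phi_c(n_cx)/n_c$. A manager knows the composition of his team, but only a firm itself knows to which group it belongs. He may use any mechanism to deal with his team, and he does not observe the subcontracts of its members. A mechanism results in a random order $\xi_c\ge0$ and an expected payment $t_c$ for a firm of group $c$. A firm can refuse or imitate another firm, so
\begin{equation} \label{2.4}
 n_ct_c-\E\Phi_c(n_c\xi_c)\ge\max\{0,\ n_ct_{c'}-\E\Phi_c(n_c\xi_{c'})\},\qquad c,c'\in J(v).
\end{equation}
Conversely, any contracts satisfying (\ref{2.4}) can be offered as a menu. Thus for every manager, including the root, we put $\Phi_v=\conv g_v$, where
$$ g_v(y)=\inf\Bigl\{\sum_{c\in J(v)}n_ct_c:\sum_{c\in J(v)}n_c\E\xi_c\ge y\ \text{ and (\ref{2.4}) holds}\Bigr\}.$$
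The total output is $s^\circ=\sup\{y:\Phi_o(y)\le M\}$.

A piece rate is one of these mechanisms. Let $p=\Psi'_v(z)<\infty$, and let $(z_c)$ attain the minimum defining $\Psi_v(z)$. Then $z_c$ maximizes $py-\Phi_c(y)$, so $\xi_c=z_c/n_c$ and $t_c=p\xi_c$ satisfy (\ref{2.4}). Hence in both (ii) and (iv)
\begin{equation} \label{2.5}
 \Phi_v\le D\Psi_v\quad\text{for every intermediary }v.
\end{equation}

\section{The prices of anarchy in case of $d$ tiers} \label{sec:3}
For a Borel function $g\ge0$ put $Hg(y)=\int_0^1g(uy)\,du/u$. The operator $H$ is additive and monotone, it maps $\C$ into itself, and
\begin{equation} \label{3.1}
 H^kg(y)=\int_0^\infty g(ye^{-t})\frac{t^{k-1}}{(k-1)!}\,dt,\qquad k\ge1.
\end{equation}
For $G\in\C$ we have
\begin{equation} \label{3.2}
 HDG=G,\qquad HG\le G,
\end{equation}
where the inequality follows from $G(uy)\le uG(y)$. The extremal costs will be
$$ L_k(y)=\sum_{j\ge k}\frac{(\ln y)^j}{j!}\quad(y\ge1),\qquad L_k(y)=0\quad(y<1),\qquad k\ge1.$$
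We have $L_1(y)=(y-1)_+$ and $HL_k=L_{k+1}$. Hence $L_k\in\C$, the function $L_{k+1}$ is continuously differentiable, and $DL_{k+1}=L_k$. By (\ref{1.1}), $L_d(\rho_d)=1$.

For $G\in\C$ and $b>0$, convexity gives $G(z)\ge DG(b)L_1(z/b)$, with $\infty\cdot0=0$. Applying $H^{d-1}$ at the point $y=\rho_db$, we get
\begin{equation} \label{3.3}
 DG(y/\rho_d)\le H^{d-1}G(y).
\end{equation}
The next lemma bounds the right-hand side by the real cost of production.

\begin{lemma} \label{lem:1}
Let a function $G_v\in\C$ be attached to each node $v\ne o$.

{\rm(a)} Let numbers $y_v\ge0$ satisfy $HG_v(uy_v)\le\sum_{c\in J(v)}G_c(uy_c)$ for all intermediaries $v$ and all $u\in[0,1]$. Then
$$ \sum_{c\in J(o)}H^{d-1}G_c(y_c)\le\sum_iG_i(y_i).$$

{\rm(b)} Let $G_i=\Phi_i$ for all workers and $HG_v\le\infc_{c\in J(v)}G_c$ for all intermediaries. Then
$$ H^{d-1}\Bigl(\infc_{c\in J(o)}G_c\Bigr)(s^*)\le M.$$
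\end{lemma}
\begin{proof}
(a) Let $v$ be an intermediary of height $h$. Integrate the assumed inequality as in (\ref{3.1}), or take $u=1$ if $h=1$. Since $h(c)\le h-1$ and $H^kG_c$ is non-increasing in $k$ by (\ref{3.2}), we obtain
$$ H^{h}G_v(y_v)\le\sum_{c\in J(v)}H^{h-1}G_c(y_c)\le\sum_{c\in J(v)}H^{h(c)}G_c(y_c).$$
By induction, $H^{h(v)}G_v(y_v)$ is at most the sum of $G_i(y_i)$ over the workers in the subtree of $v$. It remains to sum over $v\in J(o)$ and to use $h(v)\le d-1$.

(b) Take an optimal plan in (\ref{2.1}), and let $y_v$ be the output of the subtree of $v$. Then (a) applies, and its right-hand side is at most $M$. Moreover, $(\infc_{c\in J(o)}G_c)(us^*)\le\sum_{c\in J(o)}G_c(uy_c)$ for all $u\in[0,1]$.
\end{proof}

By (\ref{3.2}), the inequality (\ref{2.5}) implies $H\Phi_v\le\Psi_v$. So in the schemes (ii) and (iv) we have
\begin{equation} \label{3.4}
 H^{d-1}\Psi_o(s^*)\le M.
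\end{equation}

\begin{theorem} \label{th:1}
In the linear piece rates scheme {\rm(ii)}, $s^*/\hat s\le\rho_d$ for every hierarchy with $d$ tiers. For each $d$, equality holds for some hierarchy with convex costs.
\end{theorem}
\begin{proof}
By (\ref{3.3}) and (\ref{3.4}), $D\Psi_o(s^*/\rho_d)\le M$. This is the required bound.

For equality, take a path with $d$ edges, $\varphi=L_d$ and $M=1$. Then $s^*=\rho_d$. By (\ref{2.2}) the effective cost at height $k<d$ is $L_{d-k}$, so $\Psi_o=L_1$. Since $DL_1(z)=0$ for $z\le1$ and $DL_1(z)=z$ for $z>1$, we get $\hat s=1$.
\end{proof}

We pass to the finite game (iii). Call an equilibrium of the hierarchy \emph{regular} if all $\varphi_i\in\C$, all equilibria in the sets $\mathscr E_v(m)$ are pure, and for each intermediary $v$ the function
$$ y\mapsto\inf\{\text{cost of a move of }v\text{ with output at least }y\}$$
belongs to $\C$. This function then equals $\Phi_v$. For example, let $\varphi_i(x)=c_ix^\alpha$ with $c_i>0$, $\alpha\ge1$, and let every team have at least two members. A team with such costs has a unique pure equilibrium \cite{SziOku97}. By homogeneity its output is proportional to $m^{1/\alpha}$. So its manager again has a power cost, and we get a regular equilibrium.

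\begin{theorem} \label{th:2}
Consider a regular equilibrium of the proportional scheme {\rm(iii)}, and let $\theta\in(0,1)$. Assume that, for every positive fund, each team has a positive output of which no member produces more than the fraction $\theta$. Then
\begin{equation} \label{3.5}
 L_d(s^*/\overline s)\le(1-\theta)^{-d}.
\end{equation}
For all $d\ge1$ and $n\ge2$, equality with $\theta=1/n$ is attained on the complete $n$-ary tree.
\end{theorem}
\begin{proof}
Put $q=1-\theta$. Let a fund $m>0$ produce outputs $x_c$ with sum $s$ in the team of $v$. Member $c$ does not gain by raising his output to at least $y>x_c$. Hence
$$ \Phi_c(y)-\Phi_c(x_c)\ge m\Bigl(\frac{y}{y+s-x_c}-\frac{x_c}{s}\Bigr).$$
So the right derivative of $\Phi_c$ at $x_c$ is at least $m(s-x_c)/s^2\ge qm/s$. Any split $(z_c)$ of $z>s$ satisfies $\sum_c(z_c-x_c)_+\ge z-s$. Removing $z-s$ units from these excesses, we get
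\begin{equation} \label{3.6}
 \Psi_v(z)\ge\Psi_v(s)+qm(z-s)/s,\qquad z>s.
\end{equation}
In particular, $z>s$ implies $D\Psi_v(z)\ge qm$. Thus every fund $m>D\Psi_v(z)/q$ produces at least $z$, and $q\Phi_v\le D\Psi_v$ for an intermediary.

Put $G_v=q^{h(v)}\Phi_v$. Then $HG_v\le q^{h(v)-1}\Psi_v\le\infc_{c\in J(v)}G_c$. At the root, (\ref{3.6}) gives
$$ \Bigl(\infc_{c\in J(o)}G_c\Bigr)(z)\ge q^{d-1}\Psi_o(z)\ge q^dML_1(z/\overline s).$$
Now (\ref{3.5}) follows from Lemma \ref{lem:1}(b).

For equality, take the complete $n$-ary tree with $n^d$ workers, $q=1-1/n$ and $M=(n/q)^d$. Fix $a$ with $L_d(a)=2^d$, and let $\varphi_i=L_d$ on $[0,a]$ and $\varphi_i=\infty$ beyond $a$. We measure the output of each node by its amount $x$ per worker. We construct a regular equilibrium in which the effective cost at height $k<d$ is
$$ (n/q)^kL_{d-k}(x),\qquad 0\le x\le a,$$
and the output $x=1$ is available at no cost. This holds for $k=0$. Suppose that it holds at height $k$. In a team of $n$ such players the payoff is concave in the player's own output, and the symmetric first-order condition is
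\begin{equation} \label{3.7}
 \frac{qm}{nx}=(n/q)^kL'_{d-k}(x).
\end{equation}
If $k+1<d$, it reads $m=(n/q)^{k+1}L_{d-k-1}(x)$. Select the symmetric equilibrium given by its solution $x\in[1,a]$, or by $x=a$ if the fund is too large. This proves the claim at height $k+1$.

At the root, $k=d-1$ and $m=M$. Then (\ref{3.7}) holds at $x=1$ with the right derivative of $L_1$, so $x=1$ is an equilibrium and $\overline s=n^d$. On the other hand, $L_d(s^*/n^d)=M/n^d=q^{-d}$, because $q^{-d}\le L_d(a)$.
\end{proof}

Convexity of the workers' costs does not imply convexity of the costs of the intermediaries. We therefore need a result without regularity. Let the capacities be finite, and put
$$ \delta_v=\max_{c\in J(v)}a_c,\qquad \Delta=\sum_{\text{managers }v}\delta_v.$$
If no member has more than the fraction $\theta$ of the capacity of his team, then $\Delta\le d\theta a_o$. So $\Delta/s^*$ is small when $\theta$ is small and the normative output is a fixed fraction of the total capacity.

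\begin{theorem} \label{th:3}
Let the capacities be finite, and put $\sigma=s^*/\rho_d$. Then every equilibrium of the proportional scheme {\rm(iii)} satisfies
\begin{equation} \label{3.8}
 \overline s\ge\sigma-\sqrt{d\Delta\sigma}-\Delta.
\end{equation}
Hence $\limsup s^*/\overline s\le\rho_d$ along any sequence of hierarchies with $d$ tiers and $\Delta/s^*\to0$. For some such sequence, with convex costs and pure equilibria, $s^*/\overline s\to\rho_d$.
\end{theorem}
\begin{proof}
(a) \emph{One team}. Consider an element of $\mathscr E_v(m)$ with expected output $s$ and expected payoffs $u_c$. Write $\delta=\delta_v$ and $p=m/(s+\delta)$. Each player has a free move, so $u_c\ge0$. Let $c$ deviate to a move with output $Y\le\delta$, and let $Z$ be the total output of the other members. By independence and the Jensen inequality,
$$ \E\frac{mY}{Y+Z}\ge m\,\E Y\;\E\frac1{\delta+Z}\ge p\,\E Y.$$
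So this move costs at least $(p\,\E Y-u_c)_+$. By the definition of $\Phi_c$ we get $\Phi_c(y)\ge py-u_c$ for all $y$, and hence $\Psi_v(z)\ge pz-\sum_cu_c$. The rewards add up to at most $m$. The expected costs add up to at least $\Psi_v(s)$, again by the Jensen inequality. Thus $0\le\sum_cu_c\le m-\Psi_v(s)$, and
\begin{equation} \label{3.9}
 \Psi_v(z)\ge\Psi_v(s)+m\,\frac{z-s-\delta}{s+\delta},\qquad z\ge0.
\end{equation}

Suppose that $m>D\Psi_v(z)$ and $r=z-s>\delta$. By convexity, $\Psi_v(z)-\Psi_v(s)<rm/z$. Together with (\ref{3.9}) this gives
$$ \frac rz>\frac{r-\delta}{z-r+\delta},\qquad\text{that is,}\qquad r(r-\delta)<\delta z.$$
Therefore every fund $m>D\Psi_v(z)$ yields $s\ge z-\delta-\sqrt{\delta z}$. Fix $\eta\in(0,1)$, and put $\lambda=1-\eta$, $C=1+1/(4\eta)$. Since $\sqrt{\delta z}\le\eta z+\delta/(4\eta)$, every intermediary satisfies
\begin{equation} \label{3.10}
 \Phi_v\bigl((\lambda z-C\delta_v)_+\bigr)\le D\Psi_v(z),\qquad z\ge0.
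\end{equation}

(b) \emph{Accumulation of errors}. Let $\Delta_v$ be the sum of $\delta_w$ over the managers $w$ in the subtree of $v$, including $v$. For a worker it is zero. Define functions in $\C$ by
\begin{align*}
 G_v(y)&=\Phi_v\bigl((\lambda^{h(v)}y-C\Delta_v)_+\bigr),&& v\ne o,\\
 \Gamma_v(y)&=\Psi_v\bigl((\lambda^{h(v)-1}y-C(\Delta_v-\delta_v))_+\bigr),&& v\text{ a manager}.
\end{align*}
Since $h(c)\le h(v)-1$ for $c\in J(v)$ and $\sum_{c\in J(v)}\Delta_c=\Delta_v-\delta_v$, we have
$$ \Gamma_v\le\infc_{c\in J(v)}G_c.$$
Let $v$ be an intermediary, and let $z$ be the argument of $\Psi_v$ in the definition of $\Gamma_v(y)$. Then $z\le\lambda^{h(v)-1}y$ and $\lambda z-C\delta_v\ge\lambda^{h(v)}y-C\Delta_v$. The chain rule and (\ref{3.10}) give
$$ D\Gamma_v(y)\ge D\Psi_v(z)\ge G_v(y).$$
Hence $HG_v\le\Gamma_v$. Lemma \ref{lem:1}(b) applies and shows that $H^{d-1}\Gamma_o(s^*)\le M$.

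(c) \emph{The top team}. Use (\ref{3.9}) with $v=o$, $m=M$ and $s=\overline s$. Since $C\ge1$,
$$ \Gamma_o(y)\ge M\,\frac{(\lambda^{d-1}y-C\Delta-\overline s)_+}{\overline s+\delta_o}
 \ge ML_1\Bigl(\frac{\lambda^{d-1}y}{\overline s+C\Delta}\Bigr).$$
Applying $H^{d-1}$ at $y=s^*$, we get $\lambda^{d-1}s^*\le\rho_d(\overline s+C\Delta)$. Thus
$$ \overline s\ge\sigma-d\eta\sigma-\frac{\Delta}{4\eta}-\Delta.$$
If $\Delta<\sigma$, take $\eta=\sqrt{\Delta/(4d\sigma)}$ to obtain (\ref{3.8}). Otherwise (\ref{3.8}) is trivial.

Finally, in the example of Theorem \ref{th:2} we have $\Delta=dan^{d-1}$ and $s^*\ge n^d$. So $\Delta/s^*\to0$ and $s^*/\overline s\to\rho_d$ as $n\to\infty$.
\end{proof}

We now find how much can be gained from arbitrary contracts. Write $\tau=\tau_d$ and $\kappa(t)=t^{d-1}/(d-1)!$. By the choice of $\tau$, the function $\kappa$ is a probability density on $[0,\tau]$. Differentiating $e^{-t}L_d(e^t)$, we see that
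$$ \gamma_d=e^{-\tau}L_d(e^\tau)=\int_0^\tau e^{-t}\kappa(t)\,dt.$$
Let $\zeta$ have the density $\kappa$ on $[0,\tau]$, and put
\begin{equation} \label{3.11}
 W=1-e^{\zeta-\tau}.
\end{equation}
In the \emph{weighted proportional scheme} the top manager gives each firm of his team a random weight distributed as $W$. He announces the weights before production and divides $M$ in proportion to the weighted outputs. This needs no information about costs. A firm then faces the rate $\mu W$, where $\mu$ is determined by
\begin{equation} \label{3.12}
 \E\,\mu WS(\mu W)=M,\qquad S(p)=\sup\{z:\Psi_o'(z)\le p\}.
\end{equation}
Here $S(p)$ is the supply of the top team at the rate $p$, and the total output is $\E S(\mu W)$. For $d=1$ we have $\mathsf P(eW\ge x)=\ln(e-x)$ on $[0,e-1]$. This is the allocation rule of \cite{AnaGoeNik14}, which (\ref{3.11}) generalizes.

\begin{theorem} \label{th:4}
Consider hierarchies with $d$ tiers, nonatomic teams and finite capacities.

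{\rm(a)} Let the intermediaries use piece rates {\rm(ii)} or optimal contracts {\rm(iv)}. Then {\rm(\ref{3.12})} has a solution, and the weighted proportional scheme yields an output of at least $\gamma_ds^*$.

{\rm(b)} If all managers use optimal contracts {\rm(iv)}, then the infimum of $s^\circ/s^*$ over these hierarchies equals $\gamma_d$.
\end{theorem}
\begin{proof}
(a) The function $S$ is non-decreasing and bounded by $a_o$. It is positive for large $p$, since by (\ref{3.4}) $\Psi_o$ is finite near zero. As $W$ has a density, the left-hand side of the equation in (\ref{3.12}) grows continuously from $0$ to $\infty$. So a solution $\mu>0$ exists.

By (\ref{3.1}), (\ref{3.2}) and (\ref{3.4}),
$$ M\ge H^dD\Psi_o(s^*)=\int_0^{s^*}\Psi_o'(z)\,\kappa\bigl(\ln(s^*/z)\bigr)\,dz.$$
Put $t(w)=\tau+\ln(1-w)$ and $\overline w=1-e^{-\tau}$. The density of $W$ on $[0,\overline w]$ is $\kappa(t(w))/(1-w)$. Hence
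\begin{align*}
 \E S(\mu W)&=\E(1-W)S(\mu W)+M/\mu\\
 &\ge\int_0^{\overline w}S(\mu w)\,\kappa(t(w))\,dw+\int_0^{s^*}\frac{\Psi_o'(z)}{\mu}\,\kappa\bigl(\ln(s^*/z)\bigr)\,dz.
\end{align*}
The first term is the integral of $\kappa(t(w))$ over the region $\{z\le S(\mu w)\}$. The second is the integral of $\kappa(\ln(s^*/z))$ over the region $\{\mu w<\Psi'_o(z)\}$. Every point $(z,w)$ of the rectangle $(0,s^*)\times(0,\overline w)$ lies in at least one of these regions. Since $\kappa$ is non-decreasing,
$$ \E S(\mu W)\ge\int_0^{s^*}\!\!\int_0^{\overline w}\kappa\bigl(\min\{t(w),\ln(s^*/z)\}\bigr)\,dw\,dz.$$
For $t\in[0,\tau]$, the part of the rectangle where the minimum exceeds $t$ has the area
$$ s^*e^{-t}(1-e^{t-\tau})=s^*(e^{-t}-e^{-\tau}).$$
So the double integral equals $s^*\int_0^\tau\kappa(t)e^{-t}\,dt=\gamma_ds^*$.

(b) A random piece rate satisfies (\ref{2.4}), so $s^\circ\ge\gamma_ds^*$ by (a). For the converse we let the sizes of the firms follow an equal-revenue law, and sum the incentive constraints in the manner of \cite{Mye81}.

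Take the complete $K$-ary tree of height $d$, $K\ge2$, and put $\beta=1-K^{-1/2}$, $a=e^\tau$. In each team let the $j$-th group have the mass $n_j=\beta^j$, $j=1,\dots,K$. Let $\varphi_i=L_{d+1}$ on $[0,a]$ and $\varphi_i=\infty$ beyond $a$. Finally, let $M=K^dL_{d+1}(a)$, so that $s^*=K^da$. All nodes $v$ of height $k$ have the same effective cost. Put $F_k(y)=K^{-k}\Phi_v(K^ky)$. This function is infinite for $y>a$. We claim that
\begin{equation} \label{3.13}
 \lim_{K\to\infty}F_k(y)=L_{d+1-k}(y),\qquad 0\le y<a,\quad k=0,\dots,d.
\end{equation}

The case $k=0$ is clear. Assume (\ref{3.13}) for some $k<d$, and write $F=F_k$, $L=L_{d-k}$. The limit of the convex functions $F$ is continuously differentiable, so their derivatives converge. Thus $DF\to L$ on $[0,a)$. Piece rates give $F_{k+1}\le DF$, and hence $\limsup F_{k+1}\le L$ on $[0,a)$. The functions $DF$ are non-decreasing and $L$ is continuous on $[0,a]$. So the convergence $DF\to L$ is locally uniform on $[0,a)$, and there are $\varepsilon_K\ge0$, $\varepsilon_K\to0$, such that
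\begin{equation} \label{3.14}
 DF(\beta y)\ge L(y)-\varepsilon_K,\qquad 0\le y\le a.
\end{equation}

Consider any contracts satisfying (\ref{2.4}) in the team of a manager of height $k+1$. Put
$$ Y_j=K^{-k}n_j\xi_j,\qquad Q_j=K^{-k}n_jt_j,\qquad R_j=Q_j-\E F(Y_j).$$
Then $R_j\ge0$, and $Y_j\le a$ almost surely. The constraint (\ref{2.4}) with $c=j+1$, $c'=j$ reads
$$ R_{j+1}\ge\beta Q_j-\E F(\beta Y_j)=\beta R_j+\E\bigl(\beta F(Y_j)-F(\beta Y_j)\bigr).$$
Iterating it from $R_1\ge0$ and summing, we get
$$ \sum_{j=1}^KR_j\ge\sum_{j=1}^K\frac{1-\beta^{K-j}}{1-\beta}\,\E\bigl(\beta F(Y_j)-F(\beta Y_j)\bigr).$$
Add $\sum_j\E F(Y_j)\ge\sum_j(1-\beta^{K-j})\E F(Y_j)$ and use the convexity of $F$:
$$ \sum_{j=1}^KQ_j\ge\sum_{j=1}^K(1-\beta^{K-j})\,\E\frac{F(Y_j)-F(\beta Y_j)}{1-\beta}
 \ge\sum_{j=1}^K(1-\beta^{K-j})\,\E DF(\beta Y_j).$$
Note that $\sum_j\beta^{K-j}\le\sqrt K$. If $K^{-1}\sum_j\E Y_j\ge y$, then (\ref{3.14}) and the Jensen inequality for $L\in\C$ give
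$$ \frac1K\sum_{j=1}^KQ_j\ge L(y)-\varepsilon_K-\frac{L(a)}{\sqrt K}.$$
The positive part of the right-hand side belongs to $\C$, so it is a minorant of $F_{k+1}$. This completes the proof of (\ref{3.13}).

In particular, $F_d(y)\to(y-1)_+$ on $[0,a)$. Since $\tau^d/d!=1$, we have $K^{-d}M=L_d(a)-1$, and $1<L_d(a)<a$. Therefore $K^{-d}s^\circ\to L_d(a)$, and $s^\circ/s^*\to L_d(a)/a=\gamma_d$.
\end{proof}

It remains to see how the two constants depend on the number of tiers.

\begin{theorem} \label{th:5}
As $d\to\infty$,
$$ \rho_d\sim(1-1/e)^{1/e}(2\pi d)^{1/(2e)}e^{d/e},\qquad
 1/\gamma_d\sim(1-1/e)(2\pi d)^{1/(2e)}e^{d/e}.$$
In particular, $\rho_d^{1/d}\to e^{1/e}$, $\gamma_d^{-1/d}\to e^{1/e}$ and $\rho_d\gamma_d\to(1-1/e)^{1/e-1}\approx1.336$.
\end{theorem}
\begin{proof}
By the Stirling formula, $\tau_d=d/e+\ln(2\pi d)/(2e)+o(1)$. Fix $b\in\mathbb R$ and put $t=\tau_d+b$. Then $t/d\to1/e$ and
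$$ L_d(e^t)=\Bigl(\frac t{\tau_d}\Bigr)^d\sum_{j\ge0}\frac{t^j\,d!}{(d+j)!}\to\frac{e^{eb}}{1-1/e}.$$
Here we used dominated convergence: the $j$-th term of the series is at most $(t/d)^j$ and tends to $e^{-j}$. The limit is strictly increasing in $b$ and equals $1$ at $b_0=e^{-1}\ln(1-1/e)$. Since $L_d$ is monotone, $\ln\rho_d-\tau_d\to b_0$. The case $b=0$ gives the formula for $\gamma_d$.
\end{proof}

Some values are given in Table \ref{tab:1}. For identical power costs $x^\alpha$ on a complete tree, each application of $D$ multiplies the cost by $\alpha$. So $s^*/\hat s=\alpha^{d/\alpha}$, and the largest value $e^{d/e}$ corresponds to $\alpha=e$. Thus the power costs studied in \cite{RokUso18} are the worst of all costs, up to a factor of order $d^{1/(2e)}$.

\begin{table}[ht]
\caption{Worst-case ratios of the normative output to the actual one, and the product $2^d$ of the one-tier bounds.}
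\label{tab:1}
\begin{tabular}{lcccccc}
\hline\noalign{\smallskip}
$d$ & 1 & 2 & 3 & 4 & 5 & 10\\
\noalign{\smallskip}\hline\noalign{\smallskip}
$e^{d/e}$ (piece rates, power costs) & 1.44 & 2.09 & 3.02 & 4.36 & 6.29 & 39.6\\
$1/\gamma_d$ (optimal contracts) & 1.58 & 2.42 & 3.65 & 5.46 & 8.11 & 56.3\\
$\rho_d$ (piece rates) & 2 & 3.15 & 4.80 & 7.21 & 10.76 & 75.2\\
$2^d$ & 2 & 4 & 8 & 16 & 32 & 1024\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

\begin{remark} \label{rem:2}
Theorem \ref{th:2} also describes regular equilibria in a growing firm with a fixed team size $n$. Let $q=1-1/n$ and $L_d(A)=q^{-d}$. The first term of the series gives $\ln A\le\tau_d/q$. Since $eq>1$, the whole series is within a bounded factor of this term, and $\ln A\sim d/(eq)$. So for $N=n^d$ workers and equal shares the worst-case ratio is $N^{1/(eq\ln n)+o(1)}$. For $n=10$ the exponent is about $0.18$.
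\end{remark}

So far the managers have only added up the outputs of their teams. Assume now that manager $v$ turns the inputs $z=(z_c)_{c\in J(v)}$ into the output $f_v(z)\ge0$, with non-increasing returns to scale:
\begin{equation} \label{3.15}
 f_v(uz)\ge uf_v(z),\qquad 0\le u\le1.
\end{equation}
This holds for all concave production functions, including the Leontief one, and for the Cobb--Douglas and generalized CES functions of degree at most one considered in \cite{RokUso18}. A feasible plan is a vector $(y_v)\ge0$ with $\sum_i\Phi_i(y_i)\le M$ and $y_v=f_v((y_c)_{c\in J(v)})$ for all managers. Let $s^*$ be the supremum of $y_o$ over such plans. Each input has its own piece rate, so (\ref{2.2}) is replaced by $\Phi_v=\conv g_v$, where
$$ g_v(y)=\inf\Bigl\{\sum_{c\in J(v)}D\Phi_c(z_c):f_v(z)\ge y\Bigr\},\qquad
 \hat s=\sup\Bigl\{f_o(z):\sum_{c\in J(o)}D\Phi_c(z_c)\le M\Bigr\}.$$

\begin{theorem} \label{th:6}
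Under linear piece rates with price-taking agents, $s^*\le\rho_d\hat s$ for every hierarchy with $d$ tiers whose production functions satisfy {\rm(\ref{3.15})}. The constant $\rho_d$ is the best possible.
\end{theorem}
\begin{proof}
Take a feasible plan. By (\ref{3.15}), every intermediary satisfies
$$ \Phi_v(uy_v)\le\sum_{c\in J(v)}D\Phi_c(uy_c),\qquad 0\le u\le1.$$
Applying $H$ in the variable $u$, we get the assumption of Lemma \ref{lem:1}(a) for $G_v=\Phi_v$. Hence the function $G(u)=\sum_{c\in J(o)}\Phi_c(uy_c)$ satisfies $H^{d-1}G(1)\le M$. By (\ref{3.3}),
$$ \sum_{c\in J(o)}D\Phi_c(y_c/\rho_d)=DG(1/\rho_d)\le M.$$
So the top manager can afford the inputs $y_c/\rho_d$. By (\ref{3.15}) they yield at least $y_o/\rho_d$. The example of Theorem \ref{th:1} shows that the constant is sharp.
\end{proof}

\begin{remark} \label{rem:3}
The proof of Theorem \ref{th:3} uses little about the behaviour of the players. It requires only that no member of a team gains by switching to a fixed move. So (\ref{3.8}) still holds if the sets $\mathscr E_v(m)$ consist of coarse correlated equilibria, the solution concept associated with no-regret learning. It also holds if an intermediary has other ways of paying his team in addition to proportional funds, since more moves can only lower $\Phi_v$ in (\ref{3.10}). The tree structure, on the other hand, is used throughout. We have not treated networks in which several managers compete for the same subordinates.
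\end{remark}

\end{document}
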